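# When the Weights Almost Fit: Asymptotically Exact Cache-Load Complexity of Direct CNN Layers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weights of a convolution layer are often close in size to a cache. In this regime the best loop tiling and the known lower bounds on data movement disagree. This paper determines the leading term of the minimum number of loads, over all execution orders of the direct algorithm, for arbitrary channel counts and batch sizes. It assumes unit stride, a fixed kernel window, large images, and a large ideal cache that is much smaller than the layer's data. The answer is the cost of a planar problem: partition a rectangle into pieces of area at most one while minimizing the total length of their projections. Holding pieces of one tensor stationary is therefore optimal, but the pieces need not be rectangles. When the weights overflow the cache slightly and pixels are plentiful, the extra loads grow as the square root of the overflow. The best single-level tiling can need 3/2 times the optimal number of loads. The characterization is also new for rectangular matrix multiplication.

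## 1 INTRODUCTION

A CNN layer performs the updates

$$Out[n,k,h,w] \mathrel{+}= In[n,c,h+r,w+s]\cdot Ker[k,c,r,s], \tag{1}$$

in any order. Li et al. [1] give analytical expressions for the data movement of tiled versions of (1), and reduce the 5040 tile-loop orders to eight. Their derivation assumes that tile sizes divide the loop bounds. Their optimizer then solves over the reals and rounds down.

This is harmless when each loop has many tiles, but their benchmarks include layers with very few. Layer Y5 of Yolo-9000 has $64\times128=8192$ weights, and their L1 cache holds 8192 single-precision words. Real-valued tile sizes suggest that such a layer costs almost nothing extra. Actual tiles force a second pass over an entire activation tensor. We ask what the true cost is. *How much data must move when a tensor is comparable in size to the cache, and does any tiling achieve that amount?*

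Existing work leaves this question unanswered in two ways.

**Lower bounds:** The sharpest explicit bounds we know for a small kernel window are the compulsory traffic and a term proportional to $1/\sqrt M$, for a cache of $M$ words [2, 3]. The first is tight when the weights fit with room to spare. The second is tight when the loops are long. Between these regimes, the true cost can exceed both by about 30%.

**Search over tilings:** Optimizers such as [1, 4, 5] find the best member of a family of loop nests. This does not limit what other execution orders can do.

**Contributions:** For the direct algorithm with unit stride and an ideal cache, the paper proves the following.

● A lower bound on loads, valid for every layer and cache size, in terms of a planar partition cost $\Pi$. For a fixed window, it is attained to leading order when the cache and images are large and the data far exceeds the cache (Theorem 1).

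● A closed form for $\Pi$ in a range that includes every tensor smaller than twice the cache. It gives a square-root law for the cost of overflow (Theorem 2, Corollary 6).

● A single schedule that attains the bound at every level of an inclusive hierarchy with widely separated capacities, under the same asymptotic assumptions (Theorem 3).

● The worst-case loss of single-level loop tiling on layers with many pixels. Under those assumptions it is exactly 3/2 (Theorem 4).

The results count loads. They also determine loads plus write-backs when the number of input channels is large.

## 2 OVERVIEW

### 2.1 Model and Main Result

The cache holds at most $M\ge3$ tensor elements and starts empty. A *schedule* is a sequence of loads, evictions and updates. Each update in (1) is executed once, with its three operands in cache. Let $Q^*$ be the least number of loads of any schedule.

The loop bounds are $N_n,N_k,N_c,N_r,N_s,N_h,N_w$. Put $\rho=N_rN_s$, and let $P=N_nN_hN_w$ be the number of output *pixels*. A layer is *pointwise* if $\rho=1$, in which case it is a matrix multiplication. We describe a layer by three *axes* $k,c,p$, with normalized lengths

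$$x_k=N_k\sqrt{\rho/M},\qquad x_c=N_c\sqrt{\rho/M},\qquad x_p=P/\sqrt{\rho M}.$$

Then $|Ker|=Mx_kx_c$ and $|Out|=Mx_kx_p$. Apart from the image border, $|In|=Mx_cx_p$.

A *partition* of $[0,x]\times[0,y]$ cuts each side into finitely many intervals and assigns each resulting cell to a *piece*. Pieces need not be connected. A piece $Z$ has area $|Z|$, and its projections on the two sides have lengths $a(Z)$ and $b(Z)$. The *cost* of the partition is $\sum_Z(a(Z)+b(Z))$. Define

$$\Pi(x,y)=\inf\{\text{cost of a partition whose pieces all have area at most }1\}.$$

**Theorem 1.** *Let $i,j,l$ be the three axes in any order.*

*(a) For every layer and every $M$,*
$$Q^*\ge M\,x_i\,\Pi(x_j,x_l).$$

*(b) Fix $N_r$, $N_s$ and $\varepsilon>0$. There is a $T$ such that every layer with this window and $M,N_h,N_w\ge T$ satisfies*
$$Q^*\le(1+\varepsilon)\,M\,\bigl(x_i\,\Pi(x_j,x_l)+x_jx_l\bigr).$$
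*For pointwise layers, $M\ge T$ suffices.*

We say that layers are *large* if the window is fixed and $M,N_h,N_w\to\infty$. For pointwise layers we require only $M\to\infty$.

Lemma 2 below gives $\Pi(x,y)\ge2xy$. So for large layers, the two bounds differ by a factor of at most $1+1/(2x_i)+o(1)$. If the total data size divided by $M$ tends to infinity, so does the longest axis. With the axis lengths sorted as $x\le y\le z$, we obtain

$$\boxed{Q^*=(1+o(1))\,M\,z\,\Pi(x,y).} \tag{2}$$

No assumption on $x$ or $y$ is needed. In this notation, the bounds of [2, 3] have leading term $Mz\max\{x+y,\,2xy\}$.

### 2.2 Key Ideas for the Analysis

Consider a pointwise layer with many pixels. Partition the $N_k\times N_c$ weight matrix into pieces that fit in cache. Load each piece in turn and stream all pixels past it. Each pixel costs one load for every row and every column that the piece meets. After scaling, this is the cost of a partition.

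Suppose the weights exceed the cache by $E$ words. A straight cut makes every pixel pay again for a whole side of the matrix. Removing a $\sqrt E\times\sqrt E$ corner, and handling it in a second pass, costs only $2\sqrt E$.

The main issue is that a general schedule can do something quite different. It can hold activations in cache while it exchanges weights, so that a pixel meets many more than $M$ weights without being reloaded. We show that this does not help. Every activation held in cache takes the place of a weight. The load of that missing weight pays for treating the activation as if it had been reloaded.

## 3 LOWER BOUND FOR A SINGLE CACHE

### 3.1 Segments Defined by One Tensor

Following Hong and Kung [6], we cut a schedule into segments. The usual segments contain a fixed number of transfers. Ours end when one chosen tensor has supplied a full cache of distinct elements.

**Lemma 1.** *Fix one tensor $S$ and a schedule with $Q$ loads. The updates can be split into groups such that:*

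1. *each group uses at most $M$ elements of $S$;*
2. *if group $g$ uses $t_g$ elements of the other two tensors, then $\sum_g t_g\le Q$.*

*Proof.* The *$S$-set* of a segment consists of the elements of $S$ that are in cache at some moment of the segment. Scan the schedule, and end the current segment just before any load that would give its $S$-set $M+1$ elements. That load begins the next segment. It has a free cache slot, so the new $S$-set has at most $M$ elements. The groups are the updates of the segments $1,\dots,m$, and property 1 holds.

Suppose segment $g$ begins with $s_g$ elements of $S$ and $u_g$ other elements in cache. Suppose it loads $\sigma_g$ elements of $S$ and $\omega_g$ others, counted with repetition. Then $t_g\le u_g+\omega_g$.

For $g<m$ the $S$-set reaches size $M$, so
$$\sigma_g\ge M-s_g\ge u_g.$$
The cache starts empty, so $u_1=0$. If $m>1$, then also $\sigma_1\ge M\ge u_m$. Hence $\sum_g u_g\le\sum_g\sigma_g$, and $\sum_g t_g\le\sum_g(\sigma_g+\omega_g)=Q$. ∎

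### 3.2 From Segments to Partitions

We now prove Theorem 1(a). For each value of the index on axis $i$, we arrange the updates with that value in a table. The groups of Lemma 1 partition each table.

**Pixel axis:** Take $S=Ker$. The table of a pixel has rows $k$ and columns $(c,r,s)$. Give rows thickness $\sqrt{\rho/M}$ and columns thickness $1/\sqrt{\rho M}$. The table is then an $x_k\times x_c$ rectangle with cells of area $1/M$. Distinct cells use distinct weights, so each group occupies area at most 1.

Suppose group $g$ uses $O_g$ elements of $Out$ and $I_g$ elements of $In$. Over all $P$ tables, it meets exactly $O_g$ rows. It meets at most $\rho I_g$ columns, because an input element corresponds to at most $\rho$ pairs of a pixel and a column. Therefore
$$P\,\Pi(x_k,x_c)\le\sqrt{\rho/M}\sum_g(O_g+I_g)\le\sqrt{\rho/M}\;Q.$$
This says that $Q\ge Mx_p\Pi(x_k,x_c)$.

**Output-channel axis:** Take $S=In$. The table of channel $k$ has rows $(c,r,s)$ and one column per pixel, all of thickness $1/\sqrt{\rho M}$. It is an $x_c\times x_p$ rectangle.

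An input element is used by at most $\rho$ cells. Each group therefore occupies at most $\rho M$ cells, of total area at most 1. Over all tables, rows correspond bijectively to elements of $Ker$, and columns to elements of $Out$. Thus $N_k\Pi(x_c,x_p)\le Q/\sqrt{\rho M}$, which is the claim.

**Input-channel axis:** Take $S=Out$. In the table of channel $c$, place an update in row $(k,r,s)$ and column
$$(n,\ (h+r)\bmod N_h,\ (w+s)\bmod N_w).$$
Every cell receives exactly one update. With all thicknesses equal to $1/\sqrt{\rho M}$, the table is an $x_k\times x_p$ rectangle.

An output element is used by $\rho$ cells, so each group again has area at most 1. Rows correspond to elements of $Ker$. The column of an update is determined by its input element, so over all tables a group meets no more columns than it uses inputs. Thus $N_c\Pi(x_k,x_p)\le Q/\sqrt{\rho M}$. This completes the proof of Theorem 1(a). ∎

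## 4 EVALUATING THE PARTITION COST

### 4.1 General Bounds

Let $\gamma(x)=\min_{q\in\{1,2,\dots\}}(q+x^2/q)$. Then $2x\le\gamma(x)\le2x+1$. For a given partition, let $\nu(v)$ be the number of pieces that meet the line $[0,x]\times\{v\}$. Thus $\sum_Zb(Z)=\int_0^y\nu(v)\,dv$.

**Lemma 2.** *$\Pi(x,y)\ge x+y$ and $\Pi(x,y)\ge y\,\gamma(x)\ge2xy$.*

*Proof.* The projections cover both sides, which gives the first bound. Let $\ell_Z(v)$ be the length of the slice of $Z$ at height $v$. Use $|Z|\le1$, then $a(Z)\ge\ell_Z(v)$, then Cauchy–Schwarz:
$$\sum_Za(Z)\ge\sum_Za(Z)|Z|\ge\int_0^y\sum_Z\ell_Z(v)^2\,dv\ge\int_0^y\frac{x^2}{\nu(v)}\,dv.$$
Adding $\int\nu$ gives a cost of at least $y\gamma(x)$. ∎

An *$\eta$-mesh* cuts each side into equal intervals of length at most $\eta$. A *uniform grid* consists of congruent rectangles, clipped at the far edges. Constants in $O(\eta)$ are absolute.

**Lemma 3.** *Let $\eta\le1/10$. Every $\eta$-mesh supports a uniform grid whose pieces have area at most $1-\eta$ and sides at most $1/\eta$, and whose cost is at most $(1+O(\eta))\,y\gamma(x)+x$.*

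*Proof.* Let $q$ attain $\gamma(x)$. Comparison with $q\pm1$ gives $q(q-1)\le x^2\le q(q+1)$. Hence $x/q\le\sqrt2$, and $x/q\ge1/\sqrt2$ if $q\ge2$.

Let $a_0$ be $x/q$ rounded up to the mesh. If $q=1$, no rounding is needed. In all cases $a_0\le(1+2\eta)x/q$ and $a_0\le2$.

Let $b_0$ be $\beta=\min\{(1-\eta)/a_0,\,1/\eta\}$ rounded down to the mesh. Since $\beta\ge0.45$, we have $b_0\ge(1-3\eta)\beta$. The grid of $a_0\times b_0$ rectangles costs at most
$$qy+x\Bigl(\frac y{b_0}+1\Bigr)\le qy+\frac{xy}{1-3\eta}\Bigl(\frac{a_0}{1-\eta}+\eta\Bigr)+x.$$
The claim follows from the bound on $a_0$ and from $x\le\gamma(x)/2$. ∎

Letting $\eta\to0$ gives

$$y\gamma(x)\le\Pi(x,y)\le y\gamma(x)+x\le2xy+x+y. \tag{3}$$

In particular, $\Pi=(1+o(1))\,y\gamma(x)$ as $y\to\infty$. So (2) is explicit whenever two axes are long.

### 4.2 A Closed Form

**Theorem 2.** *Let $x\le y$, and write $xy=m+f$ with $m$ an integer and $0\le f<1$. If $xy\le1$, then $\Pi(x,y)=x+y$. If $xy\ge1$, and either $x\le1$ or $xy<2$, then*
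$$\Pi(x,y)=y+mx+\min\{x,\,2\sqrt f\}.$$

*Proof.* If $xy\le1$, use a single piece. Assume now that $m\ge1$.

For the upper bound, cutting the $y$ side into $m+1$ equal bands costs $y+(m+1)x$. If $2\sqrt f<x$, instead make a corner square of side $\sqrt f$ into one piece. Cut the remainder by $m-1$ lines parallel to the $x$ side into pieces of area 1. The cost is at most $y+mx+2\sqrt f$.

For the lower bound, call a piece *full* if $a(Z)=x$. Let $d$ be the number of full pieces. Let the other pieces have total area $F$, and let $W$ be the sum of their values $a(Z)$. Then $F\ge m-d+f$.

Let $t$ be the measure of $\{v:\nu(v)\ge2\}$. A piece that is not full cannot cover a line alone, so it lies over this set. Therefore
$$F\le t\min\{W,x\},\qquad \text{cost}\ge y+dx+t+W.$$
There are four cases.

- If $d>m$, the cost is at least $y+(m+1)x$.
- If $d=m$, then $t+W\ge2\sqrt F\ge2\sqrt f$.
- If $d<m$ and $x\le1$, then $F\ge1$ and $t\ge F/x\ge\sqrt F$. The function $t+F/t$ increases for $t\ge\sqrt F$. Hence $t+W\ge F/x+x\ge(m-d+1)x$, and the cost is at least $y+(m+1)x$.
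- If $d<m=1$, there is no full piece, so $t=y$ and $W\ge x$. The cost is at least $2y+x\ge y+2x$. ∎

For example, at $x=y=2/\sqrt3$ we have $\Pi=2\sqrt3$, while $\max\{x+y,2xy\}=8/3$. The ratio is $3\sqrt3/4\approx1.30$.

### 4.3 Finite Description and Rounding

**Lemma 4.** *Every partition with pieces of area at most 1 can be replaced, at no greater cost, by one with $m\le2xy+1$ such pieces, made of at most $m4^m$ rectangles in total.*

*Proof.* Repeatedly merge two pieces of area at most $1/2$. This does not increase the cost, and leaves $m\le2xy+1$ pieces.

The *type* of an interval of a side is the set of pieces whose projections contain it. Permute the intervals so that each type occupies a single interval. This divides the rectangle into at most $4^m$ blocks, one for each pair of types.

A piece that occurs in a block belongs to both of its types. Recut each block into one slab for each piece occurring there, preserving areas. No projection grows. ∎

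It follows that $\Pi$ is the value of a finite quadratic program. Its variables are the lengths of the type intervals and the areas of the slabs.

**Lemma 5.** *For each $\varepsilon\in(0,1)$ there is an $\eta>0$ with the following property. For all $x,y>0$, every $\eta$-mesh supports a partition such that:*

1. *each piece has area at most $1-\eta$ and projections at most $1/\eta$;*
2. *the cost is at most $(1+\varepsilon)\Pi(x,y)$;*
3. *the pieces are made of mesh rectangles whose half-perimeters sum to at most $\Pi(x,y)/\eta$.*

*Proof.* Assume $x\le y$ and put $L=1/\varepsilon$. In each case below, $\eta$ is taken sufficiently small in terms of $\varepsilon$ alone.

If $y>L$, then $x\le\varepsilon\Pi/2$ by Lemma 2, and Lemma 3 suffices. If $y\le L$ and $xy\le1/2$, use a single piece.

Otherwise $y\le L$ and $\Pi\ge1$. By Lemma 4, there is a partition of cost at most $\Pi+\varepsilon/3$ made of at most $D$ rectangles, where $D$ depends only on $\varepsilon$.

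Choose $\kappa\le1/2$ with $2DL\kappa\le\varepsilon/3$. From each rectangle remove a corner copy scaled by $\kappa$, and make that copy a new piece. All areas are now at most $1-\kappa^2$, and the cost has grown by at most $\varepsilon/3$. There are at most $3D$ rectangles.

Move every cut to the nearest mesh line. Each side of each rectangle changes by at most $\eta$. The area of a piece therefore grows by at most $9DL\eta$, and the cost by at most $6D\eta$. All projections are at most $L$, and the half-perimeters sum to at most $6DL$. For small $\eta$, all three properties hold. ∎

## 5 SCHEDULES FOR A SINGLE CACHE

We prove Theorem 1(b). Assume $\varepsilon<1$. Take $\eta$ from Lemma 5 for $\varepsilon/3$, and put $\theta=\min\{\eta/2,\varepsilon/3\}$.

**Blocking the image:** Cut each output image into $t\times t$ patches, clipped at the border. There are $J=N_n\lceil N_h/t\rceil\lceil N_w/t\rceil$ patches. In each channel, a patch involves at most $\tau=(t+N_r-1)(t+N_s-1)$ elements. Choose $t$, and then $T$, so large that $\tau J\le(1+\theta)P$. For a pointwise layer, take $t=1$.

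Index the pixel axis by patches. The three axes now have meshes with steps
$$\alpha_k=\alpha_c=\sqrt{\rho/M},\qquad \alpha_p=x_p/J\le t^2/\sqrt{\rho M}.$$
For large $M$, all three steps are at most $\eta^2/4$.

A pair of indices on two axes specifies a *block* of one tensor. This is a kernel window, an output patch, or the input window of a patch. A block on axes $j,l$ contains at most $(1+\theta)M\alpha_j\alpha_l$ words. A triple of indices specifies the updates that use the three corresponding blocks. Input blocks may overlap, and counting them separately only overestimates space and loads.

**The schedule:** Partition the $x_j\times x_l$ rectangle by Lemma 5. For each piece $Z$, do the following.

1. Load the blocks of $Z$.
2. For each index on axis $i$, load the blocks that pair this index with the two projections of $Z$. Perform the updates belonging to $Z$, and evict these streamed blocks.
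3. Evict the blocks of $Z$.

**Capacity:** The cache never holds more than

$$(1+\theta)M\bigl(|Z|+\alpha_i(a(Z)+b(Z))\bigr)\le(1+\theta)(1-\eta/2)M\le M. \tag{4}$$

**Loads:** Step 1 costs at most $(1+\theta)Mx_jx_l$ in total. Step 2 costs at most $(1+\theta)Mx_i$ times the cost of the partition. Since $(1+\theta)(1+\varepsilon/3)\le1+\varepsilon$, Theorem 1(b) follows. ∎

**Write-backs:** When $i=c$, the stationary tensor is $Out$, and each output is written back once. These $Mx_kx_p$ stores are of lower order if $x_c\to\infty$. So for large layers with $x_c\to\infty$, the minimum of loads plus stores is also $(1+o(1))Mx_c\Pi(x_k,x_p)$.

For pointwise layers, the square-root law holds with explicit error terms.

**Corollary 6.** *Consider a pointwise layer with $N_kN_c=M+E$, where $0\le E<M$. Put $\mu=\min\{N_k,N_c\}$ and $e=\lceil\sqrt{E+\mu+1}\,\rceil$. Then*
$$Q^*\ge P\bigl(N_k+N_c+\min\{\mu,2\sqrt E\}\bigr).$$
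*If $2e\le\mu$, then*
$$Q^*\le P(N_k+N_c+2e)+N_kN_c.$$

*Proof.* The lower bound combines Theorems 1(a) and 2.

For the upper bound, remove an $e\times e$ corner from $Ker$. The remainder leaves at least $\mu+1$ cache words free. For each pixel, hold the shorter of its input and output vectors, and stream the other through one word.

Process the corner in the same way in a second pass. This needs $e^2+e+1$ words, which is at most $M$ because $4\le2e\le\mu<\sqrt{2M}$. ∎

## 6 MULTI-LEVEL SCHEDULES

Consider inclusive caches of capacities $M_1<\dots<M_m$, and let $Q_d$ count the loads into level $d$. Theorem 1(a) applies to each level separately.

**Theorem 3.** *Fix $m$ and consider layers that are large with respect to $M_1$. Suppose that every ratio $M_{d+1}/M_d$ tends to infinity, as does the total data size divided by $M_m$. Then one schedule has $Q_d=(1+o(1))Q^*(M_d)$ for every $d$.*

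Thus, for loads, the bandwidth-scaled objective $\max_d Q_d/BW^d$ of [1] is minimized to leading order by the same schedule for all bandwidths.

*Proof.* Fix $\varepsilon$, and take $\eta\le\varepsilon$, $\theta$ and the blocks as in Section 5. Let $x_d\le y_d\le z_d$ be the normalized axis lengths at level $d$, and let $\Pi_d=\Pi(x_d,y_d)$. Every $z_d$ tends to infinity. Passing from level $d+1$ to level $d$ multiplies all lengths by $\lambda_d=\sqrt{M_{d+1}/M_d}\to\infty$.

It suffices to treat subsequences on which each $x_d$ converges in $[0,\infty]$. Call level $d$ *thin*, *critical* or *wide* according as the limit is zero, finite and positive, or infinite. From the outside inward, the levels are thin, then at most one is critical, and the rest are wide.

We build nested partitions from the outside inward, starting with the whole rectangle. Each satisfies property 1 of Lemma 5 and costs at most $(1+O(\varepsilon))\Pi_d$.

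**Thin level:** Each parent piece is a band spanning the $x$ side. Cut it into bands of height between $1/(2\eta)$ and $1/\eta$, allowing one shorter band. The areas tend to zero. The number of bands satisfies $B_d\le2\eta y_d+B_{d+1}$ with $B_{m+1}=1$, so eventually $B_d\le1+3\eta y_d$. By Lemma 2, the cost is
$$y_d+x_dB_d\le(1+2\eta)\Pi_d.$$

**Critical level:** If there is only one parent band, use Lemma 5. Otherwise $B_{d+1}\le6\eta y_{d+1}=o(y_d)$, and we apply Lemma 3 to each band. The cost is at most $(1+O(\eta))y_d\gamma(x_d)+B_{d+1}x_d$. The second term is $o(\Pi_d)$.

**Wide level:** If $d<m$, the parent pieces are made of rectangles with total half-perimeter $O(\Pi_{d+1}/\eta)$ in level-$(d+1)$ units. By (3), in level-$d$ units this is
$$O\bigl((x_dy_d/\lambda_d+x_d+y_d)/\eta\bigr)=o(x_dy_d).$$
If $d=m$, the whole rectangle also has half-perimeter $o(x_dy_d)$.

Apply Lemma 3 to each rectangle. A rectangle of size $a\times b$ costs at most $(1+O(\eta))(2ab+a+b)$. The total is $(2+O(\eta)+o(1))x_dy_d$, which suffices by Lemma 2.

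**Execution:** Cut the longest axis into nested chunks. A level-$d$ chunk has length at most $\eta^2/4$ in level-$d$ units. Except for the last one in each parent chunk, it has length at least $\eta^2/8$.

Loop over level-$m$ pieces, then level-$m$ chunks, then the level-$(m-1)$ pieces and chunks inside them, and so on. Cache $d$ holds its current piece and the streamed blocks of its current chunk. The contents are nested, and they fit by the calculation in (4).

The streamed blocks cost at most $(1+O(\varepsilon))M_dz_d\Pi_d$ loads at level $d$. The stationary tensor is loaded into level $d$ once per level-$(d+1)$ chunk, or just once if $d=m$. This number is $o(z_d)$, so these loads total $o(M_dz_dx_dy_d)=o(M_dz_d\Pi_d)$. Finally, let $\varepsilon\to0$. ∎

## 7 COMPARISON WITH LOOP TILING

A *tiled code* is a single-level tiling of (1) with any tile sizes and any of the 5040 tile-loop orders. Partial tiles are allowed. As in [1], the footprint of a tile must fit in cache, and data is reused only between consecutive tiles.

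**Theorem 4.**

*(a) For large layers with $x_p\to\infty$, some tiled code makes at most $(3/2+o(1))Q^*$ loads.*

*(b) For a pointwise layer with $N_kN_c\ge M$, every tiled code makes at least $P(N_k+N_c+\min\{N_k,N_c\})$ loads.*

*Consequently the constant $3/2$ in (a) is best possible.*

*Proof.* (a) Run the schedule of Section 5 with $i=p$, using the grid of Lemma 3 with $x=\min\{x_k,x_c\}$. It corresponds to a tiled code with $T_n=1$, $T_h=T_w=t$, full kernel windows, and order $\langle kt,ct,rt,st,nt,ht,wt\rangle$. Since $\Pi\ge2x$, the grid costs at most $(3/2+O(\eta))\Pi$. Apply Theorem 1(a) and let $\eta\to0$.

(b) Let $n_k$ and $n_c$ be the numbers of tiles along $k$ and $c$. They cannot both be 1, since the footprint would then exceed $M$. Consider the innermost tile loop that has more than one iteration. Its index differs between any two consecutive tiles.

If it is a pixel loop, every tile loads its slices of $In$ and $Out$. This costs $P(n_kN_c+n_cN_k)$, which suffices.

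If it is the $k$ loop, every tile loads its slices of $Out$ and $Ker$, and $In$ is loaded at least once. With $T_p=T_nT_hT_w$, the cost is at least
$$P\bigl(N_c+n_cN_k+N_kN_c/T_p\bigr).$$
This suffices if $n_c\ge2$. If $n_c=1$, the input slice forces $T_pN_c\le M\le N_kN_c$, so the last term in parentheses is at least $N_c$. The case of the $c$ loop is symmetric.

For sharpness, take $N_k=N_c=\sqrt M$ with $M\to\infty$ and $P/\sqrt M\to\infty$. Every tiled code makes at least $3P\sqrt M$ loads, while $Q^*=(2+o(1))P\sqrt M$. ∎

**The gap with write-backs:** For pointwise layers with $N_n=N_h=1$, the three axes play symmetric roles in the load count. Exchange $c$ and $p$ in the last example. The optimal schedule now has negligible write-backs, so the factor $3/2$ also occurs in the loads-plus-stores measure of [1].

**A benchmark layer:** Layer Y5 has $N_k=64$, $N_c=128$ and $P=136^2$. With $M=8192$, Corollary 6 uses a $9\times9$ corner, and the second pass adds nine stores per pixel. The following are counts per pixel in the ideal model, not hardware measurements.

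| | Loads | Loads plus stores |
|---|---|---|
| Every schedule | ≥ 192 | ≥ 256 |
| Corner schedule | < 211 | < 284 |
| Every tiled code | ≥ 256 | ≥ 320 |

**Real-valued tile counts:** Without the divisibility assumption, the cost expressions of [1] can fall below what any schedule achieves. Take a pointwise layer with $N_k=N_c=q$, $M=3q^2/4$, $q\to\infty$ and $P/q\to\infty$. Set $T_c=q$, $T_k=3q/4-2$, and all other tile sizes to 1. The capacity constraint holds, and Eq. 5 of [1] evaluates to $(10/3+o(1))qP$. By Corollary 6, every schedule makes at least $3qP$ loads. It also makes at least $qP$ stores.

## 8 RELATED WORK

**Sequential lower bounds:** The segment method is due to Hong and Kung [6]. Smith et al. [2] optimize the segment length to prove that multiplying matrices of dimensions $m,n,k$ needs $2mnk/\sqrt M-2M$ reads. They also give the square-block stationary schedules that Section 5 generalizes. Demmel and Dinh [7] determine CNN communication up to constant factors for all loop bounds. Chen et al. [3] supply explicit constants, and IOOpt [4] derives lower and upper bounds automatically. Viewing convolution as a matrix product with repeated entries, as in Section 3.2, is the standard im2col idea, used for lower bounds in [8]. To our knowledge, none of these works gives the leading constant when two normalized axes remain bounded and the tensor they span exceeds the cache.

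**Streaming computations:** The closest precedent for our reduction is by Agrawal et al. [9]. They reduce cache-efficient scheduling of streaming pipelines and graphs to partitioning, up to constant factors in misses and cache size. Lemma 1 loses neither factor, which is what allows an exact leading term.

**Planar partitions:** Minimizing total half-perimeter for prescribed areas is a classical model of parallel matrix multiplication [10]. Kong, Mount and Roscoe [11] solve the equal-area problem of minimizing the largest perimeter. The corner construction in Theorem 2 is the square-corner partition of Becker and Lastovetsky [12], who also compare it with a straight cut for two processors. Our contribution is that such a planar problem determines the *sequential* optimum over all schedules, including those that keep no tensor stationary.

**Schedules beyond rectangular tiles:** Beaumont et al. [13] use triangular blocks to exploit symmetry in SYRK and Cholesky factorization. The improvement here needs no symmetry of the operands. Orojenesis [5] computes capacity–traffic curves by searching a space of mappings. Theorem 4 shows that a curve obtained from uniform tilings need not bound all schedules. Smith and van de Geijn [14] discuss the tension between neighboring cache levels. Theorem 3 shows that its cost vanishes to leading order for widely separated capacities.

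## 9 DISCUSSION

For a code generator, the results suggest adding one option to the tile search. When a stationary tensor slightly overflows a cache, peel off a small corner and process it in a second pass. We have not measured the effect of cache lines, associativity or hardware replacement on this transformation.

Several cases remain open. We have no closed form for $\Pi$ on all rectangles, although Theorem 2, Eq. (3) and Lemma 4 give exact values in a range, general bounds, and a finite program. The exact constant with write-backs is undetermined in general when $x_c$ stays bounded. Lemma 1 trades one load of $S$ for one load of another tensor, and a reloaded output costs a store as well. When all three axes stay bounded, Theorem 1 leaves a gap of at most a factor $1+1/(2z)+o(1)$. We also do not treat strides, growing windows, or algorithms such as Winograd's that change the arithmetic.

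## 10 CONCLUSION

For large unit-stride layers whose data far exceeds the cache, the minimum number of loads is $(1+o(1))Mz\,\Pi(x,y)$. An optimal schedule holds pieces of one tensor stationary and streams the other two. When the weights slightly overflow the cache and pixels are plentiful, real-valued tile sizes predict a linear penalty and actual tiles incur a jump. The true penalty grows as the square root of the overflow.
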